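# On Repeated Games Played by Non-Bayesian Players with Arbitrary Long-Run Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeats an unknown finite matrix game. He knows only his number of rows, and sees only his own moves and payoffs. Baños and Megiddo proved that he can secure the value if he is judged by his average payoff. We prove a corresponding result for every bounded Borel criterion of his moves and payoffs that disregards any finite number of stages. For each such criterion and each $\varepsilon>0$, one strategy secures the complete-information value less $\varepsilon$, in every game, with probability at least $1-\varepsilon$. The $\varepsilon$ cannot be dropped in general, but a win-or-lose criterion can be met with probability one whenever an informed player can meet it.

We then let the entries be unknown lotteries on a finite set $X$, with at least two rows and two payoffs. The win-or-lose result holds on a Borel class of games, for all such criteria, if and only if the class is a countable union of chains, games being ordered by the strength of the opponent. It holds for each such criterion in almost every $r\times c$ game if and only if $c>r(|X|-1)$.

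## 1. Introduction

A player who does not know which game is being repeated may pay for his ignorance forever. In the Bayesian theory of Aumann and Maschler [3], where payoffs are not announced, he often does. Baños [4] and Megiddo [12] discovered that the loss disappears when payoffs are announced. A single strategy, which needs no prior distribution, then secures the value of every game as a long-run average.

Later work on this subject includes (alphabetically) Auer et al. [2], Ito et al. [8], Mannor, Perchet and Stoltz [10] and Zhang [17]. These papers give rates of convergence, and [10] treats vector payoffs. In all of them the player is judged by sums of stage payoffs. Their methods use two features of sums: sufficiently rare experiments are harmless, and failure shows up in a running total.

Other criteria have neither feature. Consider

$$G^1=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad G^2=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},$$

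and regard the third row as retirement. The row player scores $1$ if he uses that row finitely often and the liminf of his average payoff is at least $1/2$. He scores $1/2$ if he eventually retires for good, and $0$ otherwise. An informed player secures $1$ in $G^1$ and $1/2$ in $G^2$. A player who keeps trying every row, however rarely, scores $0$ in both. For a general Borel criterion there is not even an evident way to tell that a strategy is failing.

We show that the phenomenon found by Baños and Megiddo does not depend on averaging. With deterministic payoffs it holds, up to $\varepsilon$, for every bounded Borel criterion that disregards finitely many stages (Theorem 1). This covers steering frequencies to a non-convex set, conditions on the growth of the total payoff, and conditions on what happens infinitely often. For a criterion that does depend on the early stages, the player still obtains, up to $\varepsilon$, the limsup of the values of the positions he reaches.

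With random payoffs from a finite set the statement can fail. For win-or-lose criteria we determine exactly which Borel classes of games satisfy it (Theorem 2), and exactly how many columns are needed for almost every game to satisfy it (Theorem 3). The second answer is that the opponent must have *many* options. Two kinds of criteria can be handled in all games with such payoffs (Theorem 4).

The closest earlier work is as follows. Under complete information, Martin [11] proved that Borel criteria have a value and that winning sets can be approximated from inside by closed sets; see also [1]. Under incomplete information of the traditional kind, Bar Castellon Koltun, Lehrer and Solan [5] find the maxmin for tail criteria and show that the value may not exist. Goldreich, Juba and Sudan [7] attain general goals in unknown environments, provided that a suitable test of progress is available. Ryabko and Hutter [13] attain optimal averages in countable classes of environments under a stability assumption. Our starting point is that inner approximation supplies a test of progress for every Borel criterion. Shmaya [14] used Martin's theorem in a related spirit, to show that an ignorant forecaster can pass the inspections that an expert passes.

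## 2. The strategy

The game is a real $r\times c$ matrix $G$. At stage $t$ player I chooses a row $i_t$, player II simultaneously chooses a column, and I is told the entry $x_t$. The *record* is $\omega=(i_1,x_1,i_2,x_2,\dots)$. Its finite initial segments $h_t$ are *histories*. A strategy of I assigns a mixed row to every history. Player II knows $G$ and sees the whole past.

A *criterion* is a Borel function $f$ from records to $[0,1]$. A *goal* is a Borel set of records, identified with its indicator. Either is called *tail* if it is unaffected by changing finitely many stages.

A *completely informed* player I knows $G$ and also sees the past columns. For any history $h$, let

$$v(G,h)=\sup_\sigma\inf_\tau E_{\sigma,\tau}\,f(h\omega),$$

where $\sigma$ ranges over the strategies of such a player, $\tau$ over those of II, and $h\omega$ denotes concatenation. Write $v(G)$ when $h$ is empty. If $f$ is tail, then $v(G,h)=v(G)$. Indeed, $v(G,h)$ then depends only on the length of $h$. The values for consecutive lengths agree, because either player may make an arbitrary move and then start afresh. For a tail goal we call $G$ *winnable* if $v(G)>0$.

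The strategy tries out *claims*. A claim consists of a set $W$ of records (its *target*), a number $\beta>0$, a set of histories at which it is *available*, and a *plan* for each of these histories. A plan at $h$ is a strategy for continuing after $h$, together with a set of proper extensions of $h$ called *rejections*. We require that every record which extends $h$ and passes through no rejection belongs to $W$. The claim is *sound in $G$* if each of its plans avoids rejection with probability at least $\beta$, against every strategy of II in $G$.

Let $\mathcal L$ be a finite or infinite list of claims, with targets $W_m$ and numbers $\beta_m$, and let $\delta>0$. Choose positive integers $N_1,N_2,\dots$ successively so that

$$\operatorname{Prob}\{\operatorname{Binomial}(N_m,\beta_m)\le N_1+\dots+N_{m-1}\}\le\delta2^{-m}.\tag{1}$$

**Strategy $S(\mathcal L,\delta)$**

0. Start with no trial in progress and $n_m=0$ for all $m$.
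1. If the current history is a rejection for the trial in progress, end that trial.
2. Let $m$ be the least index such that claim $m$ is available and $n_m<N_m$. If there is none, or if a trial of a claim with index at most $m$ is in progress, go to 4.
3. Interrupt the trial in progress, if any. Begin a trial of claim $m$, using its plan at the current history, and increase $n_m$ by one.
4. Play one stage according to the plan in progress (row 1 if there is none). Go to 1.

This is a priority scheme, descended from the stack of candidate games in [12]. It remains to specify the list.

Let $A$ be the set of payoffs seen so far. The *$A$-pattern* of a game is its set of columns, after every entry outside $A$ has been replaced by a symbol $*$. There are finitely many $A$-patterns, whatever the number of columns. For a pattern $\pi$ and numbers $a\ge0$, $\eta>0$, the claim $(\pi,a,\eta)$ is defined as follows.

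* Its target consists of the records that satisfy $f>a$ or contain a payoff outside $A$.
* Its number is $\beta=\eta$.
* It is available at $h$ if all payoffs in $h$ belong to $A$ and some game $G'$ with pattern $\pi$ has $v(G',h)>a+\eta$.
* Its plans are given in Assertion 4 below.

For a general criterion, take $\eta=\varepsilon/2$. Let $\mathcal L_A$ list the claims $(\pi,a,\eta)$ with $a\in\{0,\eta,2\eta,\dots\}$ and $a<1$, in non-increasing order of $a$. For a goal, let $\mathcal L_A$ instead list each claim $(\pi,0,1/k)$, $k=1,2,\dots$, infinitely many times.

Player I follows $S(\mathcal L_A,\varepsilon2^{-|A|-1})$, taking $\varepsilon=1$ in the case of a goal. Whenever a new payoff appears, he enlarges $A$ and returns to step 0, keeping the history.

**Theorem 1.** *Fix $r$.*

*(a) For every criterion $f$ and every $\varepsilon>0$, player I has a strategy such that, in every real matrix game $G$ with $r$ rows and against every strategy of II,*

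$$\operatorname{Prob}\{f(\omega)\ge\limsup_{t\to\infty}v(G,h_t)-\varepsilon\}\ge1-\varepsilon.$$

*If $f$ is tail, the limsup equals $v(G)$.*

*(b) For every goal $W$, player I has a strategy such that, in every such game and against every strategy of II, with probability one either $\omega\in W$ or $v(G,h_t)\to0$. If $W$ is tail, he attains it with probability one in every winnable game.*

## 3. Proof of Theorem 1

We begin with three lemmas. The first is a form of the known regularity results [1, 11, 15]. A proof is included in the Appendix.

**Lemma 1.** *Let $Z$ be finite. For each word $u$ over $Z$, let $Q(u)$ be a nonempty finite set of distributions on $Z$. Let $\mathcal P$ be the set of laws on $Z^{\mathbb N}$ obtained by drawing the letter after each $u$ from some mixture of $Q(u)$. Then for every Borel set $B$,*

$$\inf_{P\in\mathcal P}P(B)=\sup_{C\subseteq B,\ C\text{ closed}}\ \inf_{P\in\mathcal P}P(C).$$

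For later use, we allow the entries $G_{ij}$ in the next two lemmas to be lotteries on a finite set $X$. A column $G_j$ is then a point of $\Delta(X)^r$. Let $K(G)$ be the convex hull of the columns, and write $G'\preceq G$ if $K(G')\subseteq K(G)$. Thus II is at least as strong in $G$ as in $G'$.

**Lemma 2.** *Let $B$ be a Borel set of records with payoffs in $X$. Suppose that a completely informed player has a strategy in $G$ with $\inf_\tau\operatorname{Prob}(B)>\beta>0$. Then there are a closed set $F\subseteq B$ and a strategy $\sigma$, depending only on the history, such that $\operatorname{Prob}(F)\ge\beta$ against every strategy of II in every game $G'\preceq G$.*

*Proof.* Fix the informed player's strategy. Apply Lemma 1 to the alphabet of triples (row, column, payoff), with one element of $Q(u)$ for each column. We obtain a compact set $C$ of plays whose records lie in $B$, and whose probability is at least $\beta$ against every $\tau$. The set $F$ of records of plays in $C$ is compact and is contained in $B$.

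Call a history *alive* if it is an initial segment of an element of $F$. For $h$ of length $n$, let $u_n(h)$ be $1$ if $h$ is alive and $0$ otherwise. For shorter $h$, let $u_n(h)$ be the value of the matrix

$$\Big[\sum_xG_{ij}(x)\,u_n(h,i,x)\Big]_{i,j}.\tag{2}$$

By backward induction, $u_n(\emptyset)$ is the greatest probability with which a completely informed player can keep the history alive for $n$ stages. Hence $u_n(\emptyset)\ge\beta$.

The functions $u_n$ decrease to a limit $u$. This limit satisfies the same recursion and vanishes at histories that are not alive. Let $\sigma(h)$ be optimal in (2), with $u$ in place of $u_n$. In any $G'\preceq G$, every column is a mixture of columns of $G$, so $u(h_t)$ is a submartingale. Therefore

$$\operatorname{Prob}\{h_t\text{ is alive}\}\ge Eu(h_t)\ge\beta$$

for every $t$. Since $F$ is closed, the lemma follows. □

**Lemma 3.** *Suppose that I follows $S(\mathcal L,\delta)$ and that claim $m$ is sound in $G$. Against any strategy of II, with probability at least $1-\delta2^{-m}$, either claim $m$ is available only finitely often or the record belongs to $W_1\cup\dots\cup W_m$.*

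*Proof.* For $l\le N_m$, let $Y_l=1$ if an $l$-th trial of claim $m$ is begun and ends in rejection, and let $Y_l=0$ otherwise. When that trial begins, $Y_1,\dots,Y_{l-1}$ are already determined. An interruption can only prevent a rejection, so soundness gives

$$\operatorname{Prob}\{Y_l=1\mid Y_1,\dots,Y_{l-1}\}\le1-\beta_m.$$

Thus $\sum_l(1-Y_l)$ stochastically dominates the binomial variable in (1).

Every interruption of claim $m$ begins a trial with a smaller index. There are therefore at most $N_1+\dots+N_{m-1}$ such interruptions. By (1), the probability that $N_m$ trials of claim $m$ are all begun and all ended is at most $\delta2^{-m}$.

Suppose that this does not happen, and that claim $m$ is available infinitely often. There are only finitely many trials with index at most $m$. If they all ended, then $n_m<N_m$ afterwards, and step 3 would begin another when claim $m$ next became available. Hence one of these trials lasts forever. It is never rejected, so the record belongs to its target. □

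We return to real matrices.

**Assertion 4.** *The plans of $(\pi,a,\eta)$ can be chosen so that the claim is sound in every game with $A$-pattern $\pi$.*

*Proof.* Let the claim be available at $h$. Choose $G'$ with pattern $\pi$ and $v(G',h)>a+\eta$. Since $Ef\le a+\operatorname{Prob}\{f>a\}$, Lemma 2 applies to $G'$, to $B=\{\omega:f(h\omega)>a\}$ and to $\beta=\eta$.

The plan is to follow the resulting $\sigma$, extended arbitrarily where it is undefined. The rejections are the histories $hw$ such that all payoffs in $w$ belong to $A$ and $w$ is not an initial segment of an element of $F$. A record that avoids rejection either contains a payoff outside $A$ or continues $h$ within $F$. In both cases it belongs to the target.

Now let $G$ have pattern $\pi$. Every column of $G$ has a counterpart in $G'$ with the same masked entries. Any strategy of II in $G$ can therefore be imitated in $G'$ until the first payoff outside $A$. No rejection occurs at or after that stage. So the probability of rejection in $G$ is at most $1-\eta$. □

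We now prove the theorem. Call a maximal run of stages with the same $A$ a *phase*. Since $G$ is finite, there is a last phase.

For (a), condition on the beginning of a phase, and let $\pi$ be the $A$-pattern of $G$. By Assertion 4, all the claims with this $\pi$ are sound. Apply Lemma 3 to all of them. Outside an event of conditional probability at most $\varepsilon2^{-|A|-1}$, the following holds: if this phase is the last, then for every level $a$ in the list,

$$v(G,h_t)>a+\eta\ \text{ infinitely often}\quad\Longrightarrow\quad f(\omega)>a.$$

Here we used the fact that earlier claims in the list have levels at least $a$.

Put $\ell=\limsup v(G,h_t)$. If $\ell\le\eta$, there is nothing to prove. Otherwise the largest level with $a+\eta<\ell$ satisfies $a\ge\ell-2\eta$, and so $f(\omega)>\ell-\varepsilon$. Summing the exceptional probabilities over $|A|=0,1,\dots$ gives (a).

For (b), each sound claim $(\pi,0,1/k)$ occurs with arbitrarily large indices $m$. The exceptional probability in Lemma 3 is therefore zero. So, with probability one, if $v(G,h_t)>1/k$ infinitely often for some $k$, then $\omega\in W$. This completes the proof. □

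## 4. Random payoffs

From now on the entries are lotteries on a finite set $X$. Player I knows $r$ and $X$ and sees only his record. We assume that $r\ge2$ and $|X|\ge2$. The set $\Delta(X)^r$ has dimension

$$d=r(|X|-1).$$

The $r\times c$ games form the compact space $(\Delta(X)^r)^c$. A class of games is *Borel* if its intersection with each of these spaces is Borel. A *chain* is a class in which every two games are comparable under $\preceq$. A strategy *wins* in $G$ if it attains the goal with probability one against every strategy of II.

**Theorem 2.** *For a Borel class $\mathcal G$, the following are equivalent.*

*(i) For every tail goal, some strategy wins in all the winnable games of $\mathcal G$.*

*(ii) $\mathcal G$ is a countable union of chains.*

In particular, a Borel class of one-column games has property (i) only if it is countable.

**Theorem 3.** *(a) If $c>d$, then for every tail goal some strategy wins in Lebesgue-almost every winnable $r\times c$ game.*

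*(b) If $c\le d$, there are a tail goal for which every $r\times c$ game is winnable, and a strategy $\tau$ of II, such that every strategy of I attains the goal with probability zero against $\tau$ in almost every $r\times c$ game.*

Define the distance between two records as the upper density of the stages at which they differ. Call a goal *increasing* if it depends only on the payoffs and is preserved when any of them are raised.

**Theorem 4.** *(a) Let $f$ be a criterion that is uniformly continuous for this distance, and let $\varepsilon>0$. One strategy secures $f\ge v(G)-\varepsilon$ with probability at least $1-\varepsilon$, in every game with $r$ rows and against every strategy of II.*

*(b) If $X=\{0,1\}$, then for every increasing tail goal some strategy wins in all the winnable games with $r$ rows. This is false for $X=\{-1,0,1\}$.*

We need two more lemmas.

**Lemma 5.** *Fix a tail goal $W$.*

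*(a) Each winnable $G$ has a claim with target $W$ that is always available and is sound in every $G'\preceq G$.*

*(b) Given countably many always available claims with target $W$, one strategy wins in every game in which at least one of them is sound.*

*Proof.* For (a), apply Lemma 2 at each history with $\beta=v(G)/2$, and reject when the continuation ceases to be alive. For (b), list each claim infinitely often and apply Lemma 3. □

Note that every game below a winnable game is therefore winnable.

The negative results use goals in which I must name a set that fits his observations. Let $D$ be a closed subset of $\Delta(X)^r\times\{0,1\}^{\mathbb N}$, with sections $D(\xi)$. Given a record, let $b_n=1$ if $i_{2n-1}=1$ and $b_n=0$ otherwise. Put

$$M_n(i,x)=\frac rn\,\#\{s\le n:(i_{2s},x_{2s})=(i,x)\}.$$

A *witness* is a sequence $\xi$ such that $\xi_n=b_n$ for all large $n$ and $\operatorname{dist}(M_n,D(\xi))\to0$. Let $W_D$ be the set of records that have a witness. This is a tail set. It is Borel, because $(b_n)$ has only countably many finite modifications.

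Let $\tau^*$ be the strategy of II that runs cyclically through the columns in blocks, the $m$-th block ending at stage $2^{m^2}$.

**Lemma 6.** *(a) If $K(G)\subseteq D(\xi)$ for some $\xi$, then $G$ is winnable for $W_D$.*

*(b) Against $\tau^*$, whatever I does, with probability one every witness $\xi$ is such that $D(\xi)$ contains all the columns of $G$.*

*Proof.* Let $j_t$ be the column used at stage $t$. For (a), I spells out $\xi$ at the odd stages and chooses uniformly at the even stages. By the strong law for bounded martingale differences, $M_n-\frac1n\sum_{s\le n}G_{j_{2s}}\to0$. Hence $\xi$ is a witness.

For (b), put $\rho_n(i)=\sum_xM_n(i,x)$. The same strong law shows that

$$M_n(i,x)-\rho_n(i)G_{ij}(x)\to0$$

as $2n$ runs through the ends of the blocks of column $j$. If a witness $\xi$ exists, then $\rho_n(i)\to1$. So $G_j$ is a limit point of $M_n$, and it belongs to $D(\xi)$. □

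**Proof of Theorem 2.** Assume (ii) and fix a tail goal. The function

$$\phi(G)=\int_{|y|\le1}\max_j\langle y,G_j\rangle\,dy$$

increases strictly with $K(G)$. Within a chain, $\phi(G)\le\phi(G')$ therefore implies $G\preceq G'$. Every set of reals has a countable cofinal subset. Hence there are countably many winnable games such that each winnable game of $\mathcal G$ lies below one of them. Lemma 5 gives (i).

Suppose that (ii) fails. Then it fails for the part of $\mathcal G$ with some fixed number $c$ of columns. We first extract a Cantor set of pairwise incomparable games. This step is the open coloring theorem for analytic sets [6]; we repeat its short argument because we need to control diameters.

Write this part of $\mathcal G$ as the image of a complete separable metric space $Y$ under a continuous map $g$. Call an open set $U\subseteq Y$ *small* if $g(U)$ is a countable union of chains. The union of all small sets is small, by separability. Its complement $Y_0$ is thus closed and nonempty. If an open set $U$ meets $Y_0$, then $g(U\cap Y_0)$ is not a chain, since otherwise $U$ would be small.

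The relation $\preceq$ is closed, so incomparability is an open condition. We can therefore choose recursively, for all binary words $s$, open sets $U_s$ that meet $Y_0$ and have the following properties.

* The closures of $U_{s0}$ and $U_{s1}$ lie in $U_s$.
* Every game in $g(U_{s0})$ is incomparable with every game in $g(U_{s1})$.
* For $|s|\ge1$, the diameter of $U_s$ is at most $2^{-|s|}$, and corresponding entries of any two games in $g(U_s)$ are within $4^{-|s|}$ in total variation.

Each $\xi\in\{0,1\}^{\mathbb N}$ determines a point of $Y$, and hence a game $G^\xi\in\mathcal G$. These games depend continuously on $\xi$ and are pairwise incomparable. Take $D(\xi)=K(G^\xi)$. By Lemma 6(a), every $G^\xi$ is winnable for $W_D$.

Draw $\xi$ by tossing fair coins, and let any strategy of I play against $\tau^*$ in $G^\xi$. By Lemma 6(b), any witness $\xi'$ satisfies $G^\xi\preceq G^{\xi'}$, and hence $\xi'=\xi$. So I can attain the goal only if $b_n=\xi_n$ for all large $n$.

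Given $\xi_1,\dots,\xi_n$, replace $G^\xi$ by one fixed game from $g(U_{\xi_1\dots\xi_n})$. This changes the joint law of $\xi$ and the first $4n$ stages by at most $4n\,4^{-n}$. After the replacement, those stages are independent of the later digits. Consequently

$$\operatorname{Prob}\{b_k=\xi_k\text{ for }n<k\le2n\}\le2^{-n}+4n\,4^{-n}.$$

Thus the goal is attained with probability zero, and (i) fails. □

**Proof of Theorem 3.** (a) Let $E$ be the set of winnable $r\times c$ games that lie below no winnable game with rational entries. By Lemma 5, it suffices to show that $E$ is null.

Since $c>d$, the hull $K(G)$ has nonempty interior for almost every $G$. Let $G\in E$ be such a game, and let $K(G)$ contain a ball of radius $2\rho$ about a point $z$. For $0<s<1$, consider any $G''$ whose columns satisfy

$$|G''_j-(1-s)G_j-sz|<s\rho\qquad(j=1,\dots,c).$$

These columns lie in the interior of $K(G)$. Approximating the columns of $G$ by rational points of $K(G)$ gives a rational game $G'$ with $G''\preceq G'\preceq G$. This $G'$ is winnable, so $G''\notin E$.

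Thus the complement of $E$ contains a ball of radius proportional to $s$ at distance $O(s)$ from $G$, for every small $s$. Hence $G$ is not a density point of $E$. Lebesgue's density theorem, which also holds for outer measure, shows that $E$ is null.

(b) Identify $\Delta(X)^r$ with a subset of $[0,1]^d$ by dropping one coordinate in each row. Read $\xi$ as the interleaved binary expansions, suitably rescaled, of a point $(y,y_0)\in[-1,1]^d\times[-d,d]$. Put

$$D(\xi)=\{z\in\Delta(X)^r:\langle y,z\rangle=y_0\}$$

if $|y|_\infty\ge1/2$, and let $D(\xi)$ be empty otherwise. Any $c\le d$ points lie in a hyperplane. By Lemma 6(a), every $r\times c$ game is therefore winnable for $W_D$.

Draw $G$ uniformly and let II play $\tau^*$. Fix a binary word, and let $\xi$ be obtained from $(b_n)$ by overwriting its beginning with that word. After $2n$ stages the first $n$ digits of $\xi$ are known. They confine $D(\xi)$ to a slab of volume $O(2^{-n/(d+1)})$.

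At that time the conditional law of the first column $G_1$ is a product of $r$ Dirichlet distributions, each based on at most $2n$ observations. Its density relative to the uniform law is at most

$$\binom{2n+|X|-1}{|X|-1}^{r}\le(2n+1)^d.$$

Letting $n\to\infty$ gives $\operatorname{Prob}\{G_1\in D(\xi)\}=0$. There are countably many words, so by Lemma 6(b) there is almost surely no witness. Fubini's theorem completes the proof. □

**Proof of Theorem 4.** (a) Such an $f$ is tail. Choose $\rho>0$ so that records at distance at most $\rho$ have scores within $\varepsilon/2$. Triangulate $\Delta(X)^r$ into finitely many simplices, each of diameter at most $\rho$ in total variation in every row. Let $\hat G$ have as its columns the vertices of those simplices that contain a column of $G$. Then $G\preceq\hat G$, and there are only finitely many possible $\hat G$.

We show that $v(\hat G)\ge v(G)-\varepsilon/2$. A completely informed player in $\hat G$ replaces each observed column by a column of $G$ within $\rho$ of it. He replaces the observed payoff by a fictitious one, using a maximal coupling of the two lotteries. He then feeds the fictitious past to a nearly optimal strategy for $G$. The fictitious play is a play of $G$ against some randomized strategy of II. By the strong law, its record is almost surely within $\rho$ of the true record. This proves the inequality.

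Put $\eta=\varepsilon/4$. For every $\hat G$ and every $a\in\{0,\eta,2\eta,\dots\}$ with $v(\hat G)>a+\eta$, Lemma 2 gives an always available claim with target $\{f>a\}$ and $\beta=\eta$. It is sound in every game below $\hat G$. List these claims in non-increasing order of $a$ and take $\delta=\varepsilon$. By Lemma 3, $f\ge v(\hat G)-2\eta$ with probability at least $1-\varepsilon$.

(b) Let $X=\{0,1\}$, and let $\mu_p$ be the law of independent payoffs with mean $p$. Let $\operatorname{val}G$ be the ordinary value of the matrix of expected payoffs. Player II can keep every conditional mean at most $\operatorname{val}G$. The payoffs are then dominated by a sequence with law $\mu_{\operatorname{val}G}$. If $G$ is winnable, Kolmogorov's zero-one law therefore gives $\mu_{\operatorname{val}G}(W)=1$.

The set $\{p:\mu_p(W)=1\}$ has a countable subset that contains an element at or below each of its points. By Lemma 5(b), it suffices to find, for each $p$ with $\mu_p(W)=1$, finitely many claims, one of which is sound in any given game with $\operatorname{val}G\ge p$.

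If $p=0$, then $W$ contains everything. If $p=1$, use the $r$ claims "play row $i$ and reject at the first $0$". Let $0<p<1$, and put

$$\kappa=\tfrac12(1-p)^2\min(p,1-p)^2.$$

Fix a history, count stages from it, and let $\gamma>0$ be small. Choose a compact set $F$ of winning payoff continuations with $\mu_p(F)\ge1-\gamma$. Replacing $F$ by its upward closure, we may assume that $F$ is increasing. Reject when no extension of the payoffs lies in $F$. Define

$$L_t=\gamma+\mu_p(F^c\mid x_1,\dots,x_t).$$

Under $\mu_p$ this is a positive martingale, non-increasing in the last payoff. Hence

$$L_t=L_{t-1}\big(1+\lambda_t(p-x_t)\big),$$

where $\lambda_t\in[0,1/(1-p)]$ is determined by the earlier payoffs. Since $L_t/L_{t-1}\le1/(1-p)$, Taylor's formula gives

$$\log L_t-\log L_{t-1}\le\lambda_t(p-x_t)-\kappa\lambda_t^2.\tag{3}$$

As in defensive forecasting [16], the plan is to keep $L_t$ from growing. We do so by the exponential weights of [2], with stakes $\lambda_t$. Row $i$ is played with probability $q_t(i)$ proportional to $\exp(-\eta\sum_{s<t}\ell_s(i))$, where

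$$\eta=2\kappa/r,\qquad\ell_s(i)=\lambda_s(1-x_s)\,1\{i_s=i\}/q_s(i).$$

From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ we get, for every mixed row $q$,

$$\sum_{t\le n}\langle q_t-q,\ell_t\rangle\le\frac{\log r}{\eta}+\frac\eta2\sum_{t\le n}\sum_iq_t(i)\ell_t(i)^2.$$

Take $q$ optimal in $G$. Given the past, $\langle q,\ell_t\rangle$ has expectation at most $\lambda_t(1-p)$, and $\sum_iq_t(i)\ell_t(i)^2$ has expectation at most $r\lambda_t^2$. Also $\langle q_t,\ell_t\rangle=\lambda_t(1-x_t)$. Together with (3), this yields

$$E\log L_n\le\log L_0+\frac{r\log r}{2\kappa}\qquad\text{for every }n.$$

Now $L_0\le2\gamma$ and $L_n\ge\gamma$, while $L_n>1$ after a rejection. The probability of rejection is thus at most

$$\frac{\log2+r\log r/(2\kappa)}{\log(1/\gamma)}.$$

For small $\gamma$ this is below $1/2$, so the claim is sound with $\beta=1/2$.

Finally let $X=\{-1,0,1\}$. It suffices to use two rows, labeled $e=0,1$, since rows may be duplicated. For $\xi\in\{0,1\}^{\mathbb N}$ put $\theta(\xi)=\sum_n\xi_n8^{-n}$. In the one-column game $G^\xi$, row $e$ pays each of $1$ and $-1$ with probability $\theta(\xi)+e/4$. Divide time into blocks, the $m$-th of length $m^3$. Let $e_m(\xi)$ run through $0,1,\xi_1,0,1,\xi_2,\dots$, and put $p_m(\xi)=\theta(\xi)+e_m(\xi)/4$.

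The goal is that for some $\xi'$ and all large $m$, the frequency of $1$ in block $m$ be at least $p_m(\xi')-1/m$, and the frequency of $-1$ be at most $p_m(\xi')+1/m$. This set is increasing, tail and $\sigma$-compact. An informed player attains it by using row $e_m(\xi)$ in block $m$.

Under any strategy, the two frequencies in block $m$ are almost surely within $o(1)$ of a common number in $[\theta(\xi),\theta(\xi)+1/4]$. This forces $\theta(\xi')=\theta(\xi)$, and so $\xi'=\xi$. For all large $n$, the digit $\xi_n$ can then be read from the record by comparing blocks $3n$ and $3n-2$. But the digits after the $n$-th affect the law of the first $6n$ blocks by only $O(n^48^{-n})$. As in Theorem 2, the goal is attained with probability zero when $\xi$ is random. □

## 5. Discussion

The $\varepsilon$ in Theorem 1(a) cannot be removed. In the example of Section 1, suppose that a strategy scores $1$ with probability one in $G^1$. Let II always use the third column in $G^2$. Every history that can then occur also has positive probability in $G^1$, when II mixes equally. After such a history, the chance of retiring immediately and forever is the same in both games, and hence is zero. So the strategy scores $0$ in $G^2$. For the average, Megiddo obtains probability one at all levels simultaneously. That part of his theorem has no analogue for general criteria.

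Both players may be uninformed. Let $f$ be a tail criterion that depends only on the payoffs, and let the entries be deterministic. By Martin's theorem [11], a completely informed II can hold the expectation of $f$ arbitrarily close to $v(G)$. Applying Theorem 1 to both players gives one pair of strategies that is $2\varepsilon$-optimal in all matrices of a given size. In particular, for any prior with countable support and any private information, the Bayesian game with announced payoffs has a value, equal to the expectation of $v(G)$. This contrasts with [5].

Theorem 1 also holds for games with finitely many observed states, $r$ rows in each state, and deterministic transitions. An entry is now a pair (payoff, next state), and $A$ is the set of pairs seen. A pattern lists the masked columns at every state visited. There are still finitely many patterns, and the proofs are unchanged because the history determines the state. Here the limsup in the theorem matters, since an unknown first move may be irreversible.

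For goals, the states may even be hidden from I, provided that II sees them. Consider the games with finitely many states, payoffs in $X$ and rational transition probabilities. Suppose that at every date a player who knows the game, but sees only his record, has a strategy that attains a tail goal $W$ with probability one whatever the current state. The first paragraph of the proof of Lemma 2, with II choosing the initial state, then produces a sound claim. There are countably many such games. So one strategy attains $W$ in all of them, with no bound on the number of states.

Our strategies depend on the criterion, and we assert nothing about their computability or speed. We have also not characterized the classes with random payoffs on which Theorem 1(a) holds for all numerical tail criteria.

## Appendix

We prove Lemma 1 by the capacity method, as in [15]. Choquet's theorem [9, Section 30] states the following. Let $\chi$ be a finite monotone set function on all subsets of a compact metric space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then, for every Borel set $N$, $\chi(N)$ is the supremum of $\chi(K)$ over compact $K\subseteq N$.

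*Proof of Lemma 1.* Let $[u]$ be the cylinder of sequences beginning with $u$. For an open set $O$, let $\chi_u(O)$ be the supremum of its probability when the process is started from $u$. For an arbitrary set $A$, put

$$\chi_u(A)=\inf\{\chi_u(O):O\supseteq A,\ O\text{ open}\},$$

and write $\chi=\chi_\emptyset$. Each $\chi_u$ is monotone and countably subadditive, and depends only on $A\cap[u]$. Continuations after different letters can be chosen separately, so

$$\chi_u(A)\ge\sum_zq(z)\chi_{uz}(A)\qquad(q\in Q(u)).\tag{4}$$

First we show that $\rho=\sup_u\chi_u(A)$ is either $0$ or $1$. Fix $u$ and $\eta>0$. Cover $A\cap[u]$ by an open subset of $[u]$ whose $\chi_u$ is at most $\rho+\eta$. This open set is a disjoint union of cylinders $[w]$. Within each of them, cover $A\cap[w]$ by an open set whose $\chi_w$ is at most $\rho+\eta$. The union of these covers shows that $\chi_u(A)\le(\rho+\eta)^2$. Hence $\rho\le\rho^2$.

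Next let $A_m\uparrow A$, and put $g(u)=\lim_m\chi_u(A_m)$. By (4), $g$ is a supermartingale under every $P\in\mathcal P$. For $0<\eta<1$, let $O$ be the union of the cylinders $[u]$ with $g(u)>1-\eta$. The maximal inequality gives $\chi(O)\le g(\emptyset)/(1-\eta)$. Also $\chi_u(A_m\setminus O)\le1-\eta$ for every $u$, so $\chi(A_m\setminus O)=0$ by the preceding paragraph. Subadditivity now gives $\chi(A)\le g(\emptyset)/(1-\eta)$. Therefore $\chi(A_m)\uparrow\chi(A)$.

If compact sets $K_m$ decrease to $K$, every open set containing $K$ contains some $K_m$. So $\chi(K_m)\downarrow\chi(K)$, and Choquet's theorem applies.

Finally, a compact set $K$ is a decreasing intersection of clopen sets $O_n$. The set $\mathcal P$ is weakly compact, and the functions $P\mapsto P(O_n)$ are continuous and decrease with $n$. Hence

$$\chi(K)=\lim_n\max_PP(O_n)=\max_PP(K).$$

For the complement $N$ of $B$, it follows that $\chi(N)\le\sup_PP(N)$. The reverse inequality is immediate. Taking the complements of open sets containing $N$ proves the lemma. □
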